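# Minimax MSE and Regret Among All Estimators When Only the Noise Covariance Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of a deterministic vector $x$ from $y=Hx+w$ when the noise is known only to have zero mean and covariance $C$. Nonlinear estimators are allowed, and the mean-squared error (MSE) is taken in the worst case over the noise distribution. We give a quadratic lower bound on the symmetrized MSE curve of any estimator with finite MSE at the origin, and a converse for even convex curves. For every $H$ and every compact convex symmetric uncertainty set, this determines the minimax MSE within a factor of two in each direction, and both factors are best possible. We also determine the minimax regret over such sets up to universal constants. We then take $H$ of full column rank and an ellipsoid with weighting $T=aI+bH^*C^{-1}H$, where $a,b\ge0$. If $a=0$, or if an explicit signal-to-noise condition holds, the linear minimax regret estimator of Eldar, Ben-Tal and Nemirovski is exactly optimal among all estimators. For $T=I$, it is not optimal on large balls unless $H^*C^{-1}H$ is a multiple of the identity.

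**Index Terms**—Deterministic parameter estimation, minimax estimation, modulus of continuity, nonlinear estimation, regret, unknown noise distribution.

## I. INTRODUCTION

In the linear model $y=Hx+w$, the noise is often specified only by its mean and covariance. These two moments determine the MSE of any linear estimator, so linear estimators can be designed without a noise distribution. Least squares is the classical example. When $x$ lies in an ellipsoid, one can instead minimize the worst-case MSE [2] or, as proposed by Eldar, Ben-Tal and Nemirovski [1], the worst-case *regret* relative to a linear estimator that knows $x$.

The analysis in [1] is confined to linear estimators and to ellipsoids aligned with the model. It closes by noting that nonlinear estimators may sometimes be needed. This raises a basic question: *what can any estimator achieve from two moments of the noise and an uncertainty set for $x$?*

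Most related work assumes Gaussian noise. Linear estimators are then asymptotically minimax on regular ellipsoids [3]. They are within a factor $1.25$ of minimax for diagonal problems on quadratically convex sets [4], and affine estimators achieve the same factor for a scalar functional on any convex set [5]. For general $H$, linear estimators are within a constant factor on one ellipsoid [6], and within logarithmic factors on intersections of ellipsoids and related sets [7], [8]. For general bounded convex sets with $H=I$ and white noise, the minimax rate is given by local entropy [9]. Nonlinear estimators can exploit Gaussian noise to adapt to an unknown norm [10], [11] or to sparsity [12].

For bounded deterministic noise, optimal recovery describes the minimax error by a two-point modulus of continuity [13], [14]. The closest work in our setting is that of Krivosheev [15]. He showed that a linear method is exactly optimal in MSE for diagonal problems on ellipsoids when the variances of the individual observations are bounded. To our knowledge, no description has been available for general models and uncertainty sets, or for the regret.

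We answer the question above, within constant factors, for every $H$ and every compact convex symmetric set. The answer is a convex program in one matrix, and it involves no logarithmic factors. Its solution supplies a weight for which constrained least squares is nearly minimax. We also show that the estimators of [1] are, over a wide range of parameters, exactly optimal among all estimators.

Several ingredients have precedents. The optimal estimator is known to be linear when signal and noise are independent and identically distributed; see [16]. Our upper bound adapts the proof of Jung's theorem on enclosing balls, and the resulting estimator is related to the Chebyshev center [17]. Turning a lower bound into an estimator by duality follows the spirit of [5] and [18], which treat scalar functionals.

Section II formulates the problem. Section III describes the attainable MSE curves, and Section IV derives the minimax MSE. Sections V and VI treat the regret. Section VII compares arbitrary estimators with linear ones, and Section VIII gives examples.

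## II. PROBLEM FORMULATION AND MAIN RESULTS

All results hold for both real and complex data. We write $(\cdot)^*$ for the conjugate transpose, $\preceq$ for the semidefinite order, and $\|u\|_M^2=u^*Mu$. A set $\mathcal U$ is *symmetric* if $\mathcal U=-\mathcal U$.

Let $y=Hx+w$, where $H$ is a known $n\times m$ matrix, and let $C\succ0$. An estimator is a Borel function $f$ of $y$, and

$$\mathrm{MSE}(f,x)=\sup\left\{E\|f(Hx+w)-x\|^2:\ Ew=0,\ Eww^*\preceq C\right\}.\tag{1}$$

Requiring $Eww^*=C$ gives the same value. Indeed, a law with covariance $C'\preceq C$ can be mixed, with arbitrarily small weight $\delta$, with a centered Gaussian law of covariance $(C-(1-\delta)C')/\delta$. For a linear estimator, (1) is the usual MSE.

Put $Q=H^*C^{-1}H$. The smallest MSE of a linear estimator that knows $x$ is [1]

$$o(x)=\frac{\|x\|^2}{1+x^*Qx}.$$

The minimax MSE and minimax regret on a nonempty set $\mathcal U$ are

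$$\mathcal M=\inf_f\sup_{x\in\mathcal U}\mathrm{MSE}(f,x),\qquad \mathcal R=\inf_f\sup_{x\in\mathcal U}\{\mathrm{MSE}(f,x)-o(x)\}.$$

We write $\mathcal M_{\rm lin}$ and $\mathcal R_{\rm lin}$ when $f$ is restricted to be linear.

The worst noise law in (1) may differ from one $x$ to another. Call a random pair $(x,w)$ *admissible* if $E[w|x]=0$ and $E[ww^*|x]\preceq C$. If $x$ takes finitely many values, conditioning on $x$ shows that every $f$ satisfies

$$E\,\mathrm{MSE}(f,x)\ge E\|f(y)-x\|^2\ge E\|E[x|y]-x\|^2.\tag{2}$$

When $H$ has rank $m$, we write $Q=V\Sigma V^*$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_m>0$, and $x_i$ denotes the $i$th coordinate of $V^*x$. Note that $HQ^{-1}H^*\preceq C$. For $d\in[0,1]^m$, the *filter* $f_d(y)=V\,\mathrm{diag}(d)V^*Q^{-1}H^*C^{-1}y$ has

$$\mathrm{MSE}(f_d,x)=\sum_i\left(\frac{d_i^2}{\sigma_i}+(1-d_i)^2|x_i|^2\right).\tag{3}$$

Our results are built on the quadratic functions

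$$\phi_M(x)=\mathrm{Tr}(MC)+\|x\|^2-\|Hx\|_M^2,\qquad M\succeq0.$$

Theorem 1 shows that they govern which MSE curves are attainable. Theorems 2 and 5 use them to determine $\mathcal M$ and $\mathcal R$ within constant factors. Theorem 3 gives conditions under which $\mathcal R=\mathcal R_{\rm lin}$, and Theorem 4 shows that some condition is necessary. Theorem 6 bounds what nonlinearity can gain under other criteria.

We use two standard tools.

- *Minimax theorem* [19]. If a real function is convex in one variable on a convex set, and concave and continuous in the other on a compact convex set, then $\inf\max=\max\inf$.
- *Lagrange multipliers* [20, Sec. 8.3]. Let $Z$ be a convex set of pairs $(u,S)$, with $u$ real and $S$ Hermitian. Suppose that $u\ge0$ whenever $S\preceq C$, and that $S\prec C$ at some point of $Z$. Then some $M\succeq0$ satisfies $u+\mathrm{Tr}(M(S-C))\ge0$ on $Z$.

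## III. ATTAINABLE MSE CURVES

Any regret criterion asks whether the MSE, as a function of $x$, can be kept below a prescribed curve. We begin with this question.

**Theorem 1:** Let $H$ be arbitrary and $C\succ0$.

(a) For every estimator $f$ with $\mathrm{MSE}(f,0)<\infty$, there is an $M\succeq0$ such that

$$\mathrm{MSE}(f,x)+\mathrm{MSE}(f,-x)\ge\phi_M(x)\quad\text{for all }x.$$

(b) Let $r$ be an even convex function with values in $[0,\infty]$ and $r(0)<\infty$. If $r\ge\phi_M$ for some $M\succeq0$, then there is an estimator with

$$\mathrm{MSE}(f,x)\le 2r(x)\quad\text{for all }x.$$

If convexity of $r$ is weakened to convexity of its sublevel sets, the conclusion holds with $4$ in place of $2$.

*Proof:* The lower bound comes from a noise that imitates the signal.

**Lemma 1:** Let $v$ take finitely many values, with $Ev=0$ and $E[Hvv^*H^*]\preceq C$. Then $E\,\mathrm{MSE}(f,v)\ge\frac12E\|v\|^2$ for every $f$.

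*Proof:* Let $v'$ be an independent copy of $v$. The pair $(v,Hv')$ is admissible, and $y=H(v+v')$ is unchanged when $v$ and $v'$ are exchanged. By (2),

$$E\,\mathrm{MSE}(f,v)\ge\tfrac12E\left(\|f(y)-v\|^2+\|f(y)-v'\|^2\right)\ge\tfrac14E\|v-v'\|^2=\tfrac12E\|v\|^2.\qquad\square$$

To prove (a), let $g(x)=\mathrm{MSE}(f,x)+\mathrm{MSE}(f,-x)$. Let $Z$ be the convex hull of the points

$$\left(g(x)-\|x\|^2,\ Hxx^*H^*\right),\qquad g(x)<\infty.$$

A point $(u,S)\in Z$ is an average over a finitely supported random vector $x$. If $S\preceq C$, we apply Lemma 1 to $x$ multiplied by an independent uniform sign, and obtain $u\ge0$. The point corresponding to $x=0$ has $S=0\prec C$. Hence, for some $M\succeq0$,

$$g(x)-\|x\|^2+\|Hx\|_M^2-\mathrm{Tr}(MC)\ge0$$

whenever $g(x)<\infty$. This proves (a).

To prove (b), put $p=r-\mathrm{Tr}(MC)$. Since $p$ is even with convex sublevel sets, $p\ge p(0)\ge0$. Let $\kappa=2$ if $r$ is convex, and $\kappa=4$ otherwise. The inequality $\phi_M\le r$ at $(x-x')/2$ gives

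$$\|x-x'\|^2-\|H(x-x')\|_M^2\le4p\!\left(\tfrac{x-x'}2\right)\le\kappa\,\big(p(x)+p(x')\big).\tag{4}$$

For each $y$, and each $x$ with $r(x)<\infty$, consider the closed ball centered at $x$ with squared radius

$$\rho_x^2=\kappa p(x)+\|y-Hx\|_M^2.$$

We claim that, for fixed $y$, these balls have a common point. By compactness, it suffices to consider finitely many centers. Let $\pi$ be a distribution on these centers, and let $x,x'$ be independent with law $\pi$. By (4),

$$E\|x-Ex\|^2=\tfrac12E\|x-x'\|^2\le\kappa Ep(x)+E\|H(x-Ex)\|_M^2\le E\rho_x^2.$$

With $z$ ranging over the convex hull of the centers, the minimax theorem now gives

$$\min_z\max_x\left(\|z-x\|^2-\rho_x^2\right)=\max_\pi\left(E\|x-Ex\|^2-E\rho_x^2\right)\le0,$$

which proves the claim.

The intersection of all the balls is compact and convex, and it has a closed graph as a function of $y$. Its point of least norm, $f(y)$, is therefore a Borel function of $y$. At the true parameter,

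$$\|f(y)-x\|^2\le\kappa p(x)+\|w\|_M^2.$$

Taking expectations gives $\mathrm{MSE}(f,x)\le\kappa p(x)+\mathrm{Tr}(MC)\le\kappa r(x)$. $\square$

## IV. MINIMAX MSE OVER SYMMETRIC CONVEX SETS

For a compact convex symmetric set $\mathcal U$, define

$$\omega^2=\min_{M\succeq0}\left\{\mathrm{Tr}(MC)+\max_{x\in\mathcal U}\left(\|x\|^2-\|Hx\|_M^2\right)\right\}.\tag{5}$$

The objective is convex and continuous. It is coercive because $C\succ0$ and $0\in\mathcal U$, so the minimum is attained. Lagrange duality, with the strictly feasible point $v=0$, gives

$$\omega^2=\max\left\{E\|v\|^2:\ v\text{ random in }\mathcal U,\ E[Hvv^*H^*]\preceq C\right\}.\tag{6}$$

Thus $\omega^2$ is the largest energy of a random signal in $\mathcal U$ that the noise can imitate. Restricting $v$ to be deterministic gives the classical two-point modulus, which can be smaller by a factor of $m$.

**Theorem 2:** Let $H$ be arbitrary, let $C\succ0$, and let $\mathcal U$ be compact, convex and symmetric. Then

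$$\tfrac12\,\omega^2\le\mathcal M\le2\,\omega^2,\tag{7}$$

and neither constant can be improved. Moreover, let $M$ solve (5).

(a) The constrained least-squares estimator $\hat x\in\arg\min_{x\in\mathcal U}\|y-Hx\|_M$ has MSE at most $4\omega^2$ on $\mathcal U$.

(b) If $\mathcal U=\{x:\|x\|_T\le L\}$ for any $T\succ0$ and $L>0$, then $\mathcal M_{\rm lin}\le\omega^2\le2\mathcal M$.

*Proof:* The lower bound in (7) follows from Theorem 1(a) by maximizing over $\mathcal U$. The upper bound is Theorem 1(b), with $r=\omega^2$ on $\mathcal U$ and $r=\infty$ elsewhere.

For sharpness of the lower bound, take $m=n=1$, $H=C=1$ and $\mathcal U=[-1,1]$. Then $\omega^2=1$, and the estimator $y/2$ has MSE at most $1/2$.

For sharpness of the upper bound, let $\mathcal U$ be the real $\ell_1$ unit ball, $H=(1,\dots,1)$ and $C=\delta$. If the positive and negative parts of $x\in\mathcal U$ have $\ell_1$ norms $u_+$ and $u_-$, then

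$$\|x\|^2\le u_+^2+u_-^2\le\tfrac12+\tfrac12|Hx|^2.$$

The choice $M=1/2$ therefore gives $\omega^2\le(1+\delta)/2$. On the other hand, take $w=0$ and $x$ uniform on the standard basis vectors. Then $y$ is constant, and (2) gives $\mathcal M\ge1-1/m$. Now let $m\to\infty$ and $\delta\to0$.

For (a), put $t=\omega^2-\mathrm{Tr}(MC)\ge0$. Projection onto the convex set $M^{1/2}H\mathcal U$ is nonexpansive, so $\|H(\hat x-x)\|_M\le\|w\|_M$. Since $(\hat x-x)/2\in\mathcal U$,

$$\|\hat x-x\|^2\le4t+\|H(\hat x-x)\|_M^2\le4t+\|w\|_M^2.$$

The expectation is at most $4\omega^2$.

For (b), put $\lambda=t/L^2$. By the definition of $t$, the matrix $K=H^*MH+\lambda T$ satisfies $K\succeq I$. The linear estimator $\hat x=K^{-1}H^*My$ minimizes $J(x)=\|y-Hx\|_M^2+\lambda\|x\|_T^2$. Hence, at the true parameter,

$$\|\hat x-x\|^2\le\|\hat x-x\|_K^2=J(x)-J(\hat x)\le\|w\|_M^2+t.$$

The expectation is at most $\omega^2$. $\square$

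The choice of weight in (a) matters. With the usual weight $C^{-1}$, constrained least squares can lose an unbounded factor to linear estimators, even on ellipsoids in Gaussian noise [21].

The proof also covers two extensions.

*Uncertain covariance.* Suppose that $C$ is only known to lie in a compact convex set $\mathcal C$ of positive definite matrices, and take the supremum in (1) over $\mathcal C$ as well. Theorems 1 and 2 then hold with $\max_{C\in\mathcal C}\mathrm{Tr}(MC)$ in place of $\mathrm{Tr}(MC)$. The only change is that $C$ becomes a variable in the multiplier step.

*Other norms.* Suppose that the loss is the square of an arbitrary seminorm, and use that seminorm in place of $\|x\|$ in (5). In Lemma 1, Jensen's inequality gives $E\|v-v'\|^2\ge E\|v\|^2$, and the proof of Theorem 2(a) is unchanged. Hence $\omega^2/4\le\mathcal M\le4\omega^2$, and constrained least squares satisfies the upper bound.

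## V. MINIMAX REGRET WITH $T=aI+bH^*C^{-1}H$

We now turn to exact results. The weightings considered here include the two solved in [1], namely $T=Q$ and $T=I$. The main step is to construct noise for which the conditional mean is linear, even when the signal has a random amplitude.

**Lemma 2:** Let $A\ge0$ take finitely many values and have mean $\mu$. Let $\theta=\sqrt A\,\zeta$, where $\zeta$ is uniform on $\{-1,1\}^m$ and independent of $A$. Then there is a real random vector $\eta$ with

$$E[\eta|\theta]=\theta,\qquad\mathrm{Cov}(\eta|\theta)=I,\qquad E[\theta|\eta]=\frac{\mu}{1+\mu}\,\eta.$$

*Proof:* Put $d=\mu/(1+\mu)$. We first construct a variable $B$, with $(A,B)$ independent of $\zeta$, such that

$$B\ge A,\qquad E[B|A]=A+1,\qquad E[A|B]=dB.\tag{8}$$

The law of $A$ is a mixture of laws that have mean $\mu$ and at most two atoms. Since (8) is preserved under mixtures, it suffices to treat these laws.

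If $A\equiv\mu$, take $B=\mu+1$. Otherwise, let the atoms be $\alpha_1<\mu<\alpha_2$. When $A=\alpha_2$, set $B=\alpha_2+1$. When $A=\alpha_1$, let $B$ take the values $\alpha_1/d$ and $\alpha_2+1$, with mean $\alpha_1+1$. This is possible because

$$\alpha_1\le\alpha_1/d=\alpha_1+\alpha_1/\mu<\alpha_1+1<\alpha_2+1.$$

The first two properties in (8) hold by construction. On the event $B=\alpha_1/d$, we have $A=dB$. Since $E[A-dB]=\mu-d(\mu+1)=0$, the third property holds on the complementary event as well.

Given $(A,B,\zeta)$, let $\tau_1,\dots,\tau_m$ be independent signs with mean $\sqrt{A/B}$, where $0/0=0$. Set $\zeta_i'=\zeta_i\tau_i$ and $\eta=\sqrt B\,\zeta'$. Conditionally on $(A,B,\zeta)$, the vector $\eta$ has mean $\theta$ and covariance $(B-A)I$. By (8), this gives the first two claims.

Finally, $\zeta'$ is independent of $(A,B,\tau)$, and $\theta_i=\sqrt A\,\tau_i\zeta_i'$. Hence $E[\theta|A,B,\zeta']=(A/B)\eta$. Averaging over $A$ and using (8) gives $E[\theta|B,\zeta']=d\eta$, which implies the third claim. $\square$

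**Theorem 3:** Let $H$ have rank $m$, and let $\mathcal U=\{x:\|x\|_T\le L\}$, where $L>0$, $T=aI+bQ$, $a,b\ge0$ and $a+b>0$. Put $c_i=L^2\sigma_i/(a+b\sigma_i)$. Suppose that $a=0$, or that

$$\sum_{i=1}^m\frac1{1+\sqrt{1+c_i}}\ge1.\tag{9}$$

Then $\mathcal R=\mathcal R_{\rm lin}$. That is, the linear minimax regret estimator minimizes the worst-case regret among all estimators.

Condition (9) holds, in particular, when $\max_ic_i\le m(m-2)$.

*Proof:* We find a saddle point for filters, determine its form, and then apply Lemma 2.

The regret of $f_d$ depends on $x$ only through $s_i=|x_i|^2$. The boundary of $\mathcal U$ corresponds to the simplex

$$\mathcal S=\Big\{s\ge0:\ \sum_i(a+b\sigma_i)s_i=L^2\Big\}.$$

Write $o(s)$ for the corresponding value of $o(x)$, and put $c=\sum_i\sigma_is_i$. If $a=0$, then $c$ is constant on $\mathcal S$ and $o$ is linear there. If $a>0$, then

$$o(s)=\frac{L^2+b}{a(1+c)}-\frac ba.$$

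In both cases $o$ is convex on $\mathcal S$, so $\psi_d(s)=\sum_i(1-d_i)^2s_i-o(s)$ is concave there. For $\gamma=\beta s$, with $0\le\beta\le1$ and $s\in\mathcal S$, define

$$F(d,\gamma)=\sum_i d_i^2/\sigma_i+\beta\,\psi_d(s).$$

Along each ray from the origin, the regret is convex in $\|x\|^2$, as observed in [1]. Thus $\max_\gamma F(d,\gamma)$ is the worst-case regret of $f_d$.

The function $F$ is continuous and convex in $d\in[0,1]^m$. It is concave in $\gamma$, because its last term is the positively homogeneous extension of $\psi_d$. It therefore has a saddle point $(d,\gamma)$, at which

$$d_i=\frac{\sigma_i\gamma_i}{1+\sigma_i\gamma_i}.\tag{10}$$

Suppose that $\beta<1$ at this point. Then $\psi_d\le0$ on $\mathcal S$. At the $i$th vertex, this reads $(1-d_i)^2\le1/(1+c_i)$. By (10), $\sigma_i\gamma_i\ge\sqrt{1+c_i}-1>0$, and so

$$1>\beta=\sum_i\frac{\sigma_i\gamma_i}{c_i}\ge\sum_i\frac1{1+\sqrt{1+c_i}}.$$

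Thus (9) fails, and by hypothesis $a=0$. In this case,

$$\psi_d(s)=\sum_i\left((1-d_i)^2-\frac1{1+L^2/b}\right)s_i.$$

All the coefficients are nonpositive and all $s_i$ are positive. Also $\beta\psi_d(s)\ge0$, by comparison with $\gamma=0$. Hence the coefficients vanish, and the $d_i$ are equal. We conclude that either $\beta=1$, or $\sigma_is_i$ does not depend on $i$.

If $\beta=1$, apply Lemma 2 independently in each coordinate, with $A\equiv\sigma_is_i$. Otherwise, apply it once in dimension $m$, with $A=\sigma_1s_1$ with probability $\beta$ and $A=0$ with probability $1-\beta$. In either case, set

$$x=V\Sigma^{-1/2}\theta,\qquad w=HV\Sigma^{-1/2}(\eta-\theta).$$

Then $x\in\mathcal U$, and the pair is admissible because $HQ^{-1}H^*\preceq C$. The observation $y=HV\Sigma^{-1/2}\eta$ is equivalent to $\eta$, so Lemma 2 and (10) give $E[x|y]=f_d(y)$. By (2), every estimator has worst-case regret at least

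$$E\|f_d(y)-x\|^2-E\,o(x)=F(d,\gamma).$$

This equals the worst-case regret of the linear estimator $f_d$. $\square$

With $o$ replaced by zero, one can always take $\beta=1$. The proof then gives $\mathcal M=\mathcal M_{\rm lin}$ for every $T\succ0$ that commutes with $Q$. This is the counterpart of [15] for a prescribed covariance matrix.

The next theorem shows that (9) cannot simply be dropped.

**Theorem 4:** Let $H$ have rank $m$, let $T=I$, and suppose that $\sigma_1>\sigma_m$. Then $\mathcal R<\mathcal R_{\rm lin}$ for all sufficiently large $L$.

*Proof:* We use the saddle point above, with $a=1$ and $b=0$. Its filter $f_d$ is optimal among linear estimators, because it is the best linear estimator under the prior with $x=0$ with probability $1-\beta$, and independent uniform signs $x_i=\pm\sqrt{s_i}$ otherwise. Put $\epsilon_i=1-d_i$, so that $\sigma_i\epsilon_i\gamma_i=d_i$.

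We first examine the saddle point as $L\to\infty$. Least squares has worst-case regret $\mathrm{Tr}\,Q^{-1}$. The regret of $f_d$ at the $i$th vertex is at least $\epsilon_i^2L^2-1/\sigma_i$. Hence $\epsilon_i=O(1/L)$, and all $\gamma_i$ are positive for large $L$.

It follows that $s$ is an interior maximizer of $\psi_d$ on $\mathcal S$, with $\psi_d(s)\ge0$. Let $c=\sum_i\sigma_is_i$, which lies in $[\sigma_mL^2,\sigma_1L^2]$. The inequality $\psi_d(s)\ge0$ gives

$$\beta\le\frac{1+c}{L^2}\sum_i\frac{\epsilon_id_i}{\sigma_i}\longrightarrow0.$$

Stationarity shows that $\epsilon_i^2+\sigma_iL^2/(1+c)^2$ does not depend on $i$. Therefore $\epsilon_1\le\dots\le\epsilon_m$. Since $\epsilon_m=O(1/L)$, the ratio $\epsilon_1/\epsilon_m$ stays bounded away from $1$.

The probabilities $p_i=\sigma_is_i/c$ are proportional to $d_i/\epsilon_i$. So they are nonincreasing, and $p_1-p_m\ge(1-\epsilon_1/\epsilon_m)/m$. Consequently, for some $\delta>0$ and all large $L$,

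$$\mathrm{Tr}\,Q^{-1}-\frac{mL^2}c=\sum_{i<j}(p_i-p_j)\left(\frac1{\sigma_j}-\frac1{\sigma_i}\right)\ge\delta.\tag{11}$$

Now suppose that $\mathcal R=\mathcal R_{\rm lin}$ for such an $L$. The laws of admissible pairs with $x\in\mathcal U$ form a convex, weakly compact set. Tightness follows from $E\|w\|^2\le\mathrm{Tr}\,C$. Closedness follows by testing the two conditions against nonnegative continuous functions of $x$, using uniform integrability for the mean and Fatou's lemma for the covariance.

Apply the minimax theorem to this set and to the bounded continuous estimators, which are dense in $L^2$ under every law of $y$. We obtain an admissible pair with

$$E\|E[x|y]-x\|^2-E\,o(x)\ge\mathcal R=\mathcal R_{\rm lin}\ge E\|f_d(y)-x\|^2-E\,o(x).$$

Equality must hold throughout. This has three consequences, each almost surely.

- The vector $z=f_d(y)$ equals $E[x|y]$.
- The least-squares error has conditional covariance exactly $Q^{-1}$ given $x$, since all $d_i>0$.
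- The vector $x$ maximizes the regret of $f_d$. By strict convexity along rays, and strict convexity of $1/(1+c)$, either $x=0$, or $\|x\|=L$ and $\|x\|_Q^2=c$.

Orthogonality of $x-z$ to $y$ gives $E|x_i|^2=\gamma_i$, so $P(x\ne0)=\beta$. Let $q=P(x\ne0\,|\,y)$. Jensen's inequality gives $\|z\|\le qL$ and $\|z\|_Q\le q\sqrt c$. Hence

$$(1-\beta)\sum_i\frac{d_i^2}{\sigma_i}=E\left[\|z\|^2(1-q)\right]\le L^2\,E[q(1-q)]$$

and

$$c\,E[q(1-q)]\le E\|x\|_Q^2-E\|z\|_Q^2=E\|x-z\|_Q^2=\sum_id_i\le m.$$

Together these give $(1-\beta)\sum_id_i^2/\sigma_i\le mL^2/c$. The left side tends to $\mathrm{Tr}\,Q^{-1}$, which contradicts (11) for large $L$. $\square$

## VI. MINIMAX REGRET OVER SYMMETRIC CONVEX SETS

For general sets, the regret is determined, up to constants, by $\omega^2$ and the largest signal-to-noise ratio in the set.

**Theorem 5:** Let $H$ be arbitrary, let $C\succ0$, and let $\mathcal U$ be compact, convex and symmetric. Put $\nu=\min\{1,\max_{x\in\mathcal U}x^*Qx\}$. Then

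$$\frac{\nu\,\omega^2}{600}\le\mathcal R\le2\nu\,\omega^2.$$

If $\mathcal U=\{x:\|x\|_T\le L\}$ for any $T\succ0$, then $\mathcal R_{\rm lin}\le\nu\omega^2\le600\,\mathcal R$.

*Proof:* If $\nu=1$, the upper bounds follow from Theorem 2, since $o\ge0$. If $\nu<1$, every deterministic $v\in\mathcal U$ is feasible in (6). The estimator $f=0$ then has regret at most $\nu\|x\|^2\le\nu\omega^2$.

For the lower bound we may assume $\nu>0$, since the regret at $x=0$ is nonnegative. Fix $u\in\mathcal U$ with $c=u^*Qu\in(0,1]$. Apply Lemma 2 in dimension one, with $A=c$ with probability $\beta=1/(1+\sqrt{1+c})$, and $A=0$ otherwise. The pair

$$x=\theta u/\sqrt c,\qquad w=(\eta-\theta)Hu/\sqrt c$$

is admissible, because $Huu^*H^*\preceq cC$. By (2),

$$\mathcal R\ge\|u\|^2\left(\frac\beta{1+\beta c}-\frac\beta{1+c}\right)=\frac{c\,\|u\|^2}{(1+c)(1+\sqrt{1+c})^2}\ge\frac{c\,\|u\|^2}{11.7}.\tag{12}$$

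Let $u_1$ maximize $\|u\|$ over $\{u\in\mathcal U:u^*Qu\le1\}$. Choose $u_0\in\mathcal U$ with $u_0^*Qu_0=\nu$ and $\mathrm{Re}\,u_0^*u_1\ge0$.

If $\|u_1\|_Q\ge\sqrt\nu/5$, take $u=u_1$. Otherwise take $u=(u_0+u_1)/2$, for which $\|u\|\ge\|u_1\|/2$ and $2\sqrt\nu/5\le\|u\|_Q\le1$. In both cases $c\|u\|^2\ge\nu\|u_1\|^2/25$, so (12) gives $\nu\|u_1\|^2\le293\,\mathcal R$.

For $x\in\mathcal U$, the vector $x/\sqrt{1+x^*Qx}$ is feasible in the definition of $u_1$. Hence $o(x)\le\|u_1\|^2$. By Theorem 2,

$$\tfrac12\omega^2\le\mathcal M\le\mathcal R+\|u_1\|^2\le294\,\mathcal R/\nu.\qquad\square$$

## VII. COMPARISON WITH LINEAR ESTIMATORS

The preceding results concern one set and one criterion at a time. For problems aligned with $Q$, a single linear estimator competes with a given nonlinear one on all sets at once.

**Theorem 6:** Let $H$ have rank $m$, and let $f$ be any estimator.

(a) There is a filter $f_d$ such that, for every $x$,

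$$\mathrm{MSE}(f_d,x)\le2\sup\left\{\mathrm{MSE}(f,x'):\ |x_i'|\le|x_i|\text{ for all }i\right\}.$$

(b) If $Q=\sigma I$, there is a filter with equal gains such that, for every $x$,

$$\mathrm{MSE}(f_d,x)\le\sup\left\{\mathrm{MSE}(f,x'):\ \|x'\|=\|x\|\right\}.$$

*Proof:* (a) We may assume that $\mathrm{MSE}(f,0)<\infty$. Take $M$ from Theorem 1(a), and let $\mu_i\ge0$ be the diagonal entries of $V^*H^*MHV$. Since $C\succeq HQ^{-1}H^*$, we have $\mathrm{Tr}(MC)\ge\sum_i\mu_i/\sigma_i$.

Given $x$, set the coordinates with $\mu_i>1$ to zero, and multiply the others by independent uniform signs. Averaging Theorem 1(a) over the resulting vectors shows that twice the supremum is at least

$$\sum_i\left(\mu_i/\sigma_i+(1-\mu_i)_+|x_i|^2\right).$$

This is at least (3) with $d_i=\min\{\mu_i,1\}$.

(b) Let $r(t)$ be the supremum on the sphere of radius $t$, and put $\ell(d,t)=d^2m/\sigma+(1-d)^2t^2$. Take finitely many radii with $r(t)<\infty$, and any distribution on them. Lemma 2 with $A=\sigma t^2/m$, used as in Theorem 3, gives

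$$E\,r(t)\ge\min_{0\le d\le1}E\,\ell(d,t).$$

By the minimax theorem, some $d\in[0,1]$ satisfies $\ell(d,t)\le r(t)$ at all of these radii. By compactness of $[0,1]$, one $d$ satisfies it at every radius. $\square$

## VIII. EXAMPLES

*Image restoration.* The experiments in [1] use $T=I$, $m=128^2$, noise variance $1/4$, and a kernel with five taps of size at most one. Thus $\sigma_1\le100$, and the listed amplitudes give $L^2\le30m$. Hence $\sigma_1L^2<m(m-2)$, and (9) holds. The estimator used there minimizes the worst-case regret among all estimators.

*Shrinkage and thresholding.* Let $H=C=I$. By Theorem 6(b), an estimator with bounded MSE has MSE at least $m$ at the origin. This applies to the positive-part James–Stein estimator, which stays within a bounded distance of $y$. By Theorem 6(a), the minimax MSE over vectors with at most one nonzero entry is at least $m/2$, whereas it is of order $\log m$ in Gaussian noise. Neither of these familiar gains can be guaranteed from the covariance alone.

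*Compressed sensing.* Other nonlinear gains do survive. Let $\mathcal U$ be the real $\ell_1$ unit ball, with $m$ even. By Kashin's theorem [22], there is an $(m/2)\times m$ matrix $H$ such that $\|x\|^2=O(1/m)$ on $\mathcal U\cap\ker H$. In (5), take $M$ to be a large multiple of $I$, and then take $C$ small. Theorem 2 gives $\mathcal M=O(1/m)$. In contrast, every linear estimator $Gy$ has squared bias at least $\|I-GH\|_F^2/m\ge1/2$ at some standard basis vector.

## IX. CONCLUSION

When only the mean and covariance of the noise are known, the convex program (5) determines the minimax MSE on every compact convex symmetric set, within sharp factors of two. Together with the largest signal-to-noise ratio, it also determines the minimax regret up to universal constants. Linear estimators lose at most a constant factor on every centered ellipsoid. Under the conditions of Theorem 3, the linear minimax regret estimator loses nothing.

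Our lower bounds use the full class of noise laws in (1). They need not hold if the noise is known to be Gaussian or to have independent entries. The constant $600$ is not optimized, and we have not determined the best factor in Theorem 2(b) when $T$ and $Q$ do not commute. Finally, (5) is a semidefinite program for ellipsoids, but we make no claim that it can be solved efficiently for every convex set.
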